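\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\VC}{\operatorname{VC}}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\sd}{\bigtriangleup}

\begin{document}
\begin{frontmatter}

\title{Cores of finite VC dimension and the size of the continuum: a problem by Pestov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov asked whether every concept class that is PAC learnable under non-atomic measures can be turned into a class of finite VC dimension, a \emph{core}, by altering each concept on a null set. We show that ZFC does not decide this, whether ``null'' means countable or universal null. For countable alterations of semialgebraic concepts, a positive answer is equivalent to $2^{\aleph_0}<\aleph_\omega$. If $2^{\aleph_0}=\aleph_n$, such a class with VC dimension $d$ modulo countable sets has a core of dimension at most $4d\log_2(3n)$, while an explicit class of finite unions of lines in $\R^3$ requires $d\lfloor\log_2(1+n/d)\rfloor$. The upper bound extends to all classes of Borel sets in the Cohen model with continuum $\aleph_n$. Under Martin's Axiom, by contrast, a positive answer for Borel sets is equivalent to the Continuum Hypothesis. Our class of lines is uniform Glivenko--Cantelli under non-atomic measures, and yet, provably in ZFC, no image admissible Souslin VC class approximates it with worst-case error below $1/2$.
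\end{abstract}
\end{frontmatter}

\section{Introduction}

Distribution-free PAC learnability of a suitably measurable concept class is governed by its VC dimension \cite{BEHW}. Vidyasagar \cite[Problem 12.8]{V} asked what takes the place of this parameter when only non-atomic measures are allowed. Pestov \cite{P} proved, under Martin's Axiom (MA), that a class $\mathscr C$ of Borel sets is learnable in this sense exactly when $\VC(\mathscr C\bmod\omega_1)$ is finite. This parameter is defined by shattering uncountable sets instead of points.

An easy way to make it finite is to start with a VC class and spoil each member on a countable set. Pestov \cite[Section 10]{P} asks whether all learnable classes arise from VC classes by null alterations. Call $\mathscr H$ a \emph{core} of $\mathscr C$ if each $C\in\mathscr C$ differs from some $H\in\mathscr H$ by a countable set. When $H$ is Borel, this means precisely that $C\sd H$ is null for all non-atomic measures. (Non-Borel hypotheses are treated in Theorem \ref{th:C}.) The \emph{core dimension} $\cd(\mathscr C)$ is the least VC dimension of a core, so that
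\[
\VC(\mathscr C\bmod\omega_1)\le\cd(\mathscr C)\le\VC(\mathscr C).
\]
Under MA, finite core dimension implies learnability by Pestov's theorem. We call the open implication the \emph{core conjecture}: every class of Borel sets that is PAC learnable under non-atomic measures has finite core dimension. It holds for universally separable classes \cite[Theorem 8.3]{P}. If true in general, it would reduce Pestov's criterion to the classical one.

Consider the following example. For $k\in\N=\{0,1,\dots\}$, define a finite set $J(k)\subseteq\N$ by $k=\sum_{j\in J(k)}2^j$. Let $\ell_{k,b}\subseteq\R^2$ be the line of slope $k$ and intercept $b\in\R$, and put
\[
L_{k,b}=\ell_{k,b}\times J(k)\subseteq\R^3.
\]
For $d\ge1$, let $\mathscr L_d$ consist of all unions of at most $d$ such sets. This class has VC dimension $d$ modulo countable sets. Under non-atomic measures it is uniform Glivenko--Cantelli, and it is learned by a Borel rule. These facts need no extra axioms. The core dimension of $\mathscr L_d$, however, depends on the cardinal $\cc=2^{\aleph_0}$.

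\begin{theorem}\label{th:A}
The following are equivalent in ZFC.
\begin{enumerate}
\item The core conjecture holds for all classes of semialgebraic subsets of $\R^q$, $q\ge1$.
\item The class $\mathscr L_1$ has a core of finite VC dimension.
\item $\cc<\aleph_\omega$.
\end{enumerate}
Suppose $\cc=\aleph_n$ with $n$ finite. Then every class $\mathscr C$ of semialgebraic sets with $\VC(\mathscr C\bmod\omega_1)=d$ satisfies
\begin{equation}\label{eq:upper}
\cd(\mathscr C)\le4d\log_2(3n),
\end{equation}
whereas
\begin{equation}\label{eq:lower}
\cd(\mathscr L_d)\ge d\lfloor\log_2(1+n/d)\rfloor.
\end{equation}
Moreover, $\cd(\mathscr L_1)$ equals $\lfloor\log_2(n+1)\rfloor$ if $n\ne2$, and equals $2$ if $n=2$.
\end{theorem}

No bound on the complexity of the semialgebraic sets is assumed. The estimates (\ref{eq:upper}) and (\ref{eq:lower}) agree up to an absolute factor when $n\ge d^2$.

Thus the conjecture is false if $\cc>\aleph_\omega$. For arbitrary Borel concepts and $\aleph_1<\cc<\aleph_\omega$, the value of $\cc$ does not decide it.

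\begin{theorem}\label{th:B}
For classes of Borel subsets of standard Borel spaces, the following hold.
\begin{enumerate}
\item The identity $\cd(\mathscr C)=\VC(\mathscr C\bmod\omega_1)$ holds for all $\mathscr C$ if and only if the Continuum Hypothesis (CH) holds.
\item Let $2\le n<\omega$, and add $\aleph_n$ Cohen reals to a model of CH. In the extension $\cc=\aleph_n$, every class satisfies (\ref{eq:upper}), and the core conjecture is true.
\item Under MA$+\neg$CH there is a class with $\VC(\mathscr C\bmod\omega_1)=1$ and $\cd(\mathscr C)=\infty$ which is PAC learnable under non-atomic measures.
\end{enumerate}
In particular, under MA the core conjecture is equivalent to CH.
\end{theorem}

One may try to save the conjecture by asking for less. In a \emph{null core}, the differences $C\sd H$ need only be universal null. Less still is required of a hypothesis space in the sense of \cite[Section 2]{P}: its members merely approximate the concepts, and the approximation may depend on the measure. Both weaker forms of the conjecture are also independent of ZFC.

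\begin{theorem}\label{th:C}
If every set of fewer than $\cc$ reals is universal null, as is the case under MA, then every class $\mathscr C$ of Borel sets has a null core of VC dimension at most $\VC(\mathscr C\bmod\omega_1)$.

On the other hand, let $\mathscr H$ be a class of universally measurable subsets of $\R^3$ with $\VC(\mathscr H)<\infty$. Assume that either
\begin{enumerate}
\item $\mathscr H$ is image admissible Souslin, or
\item the universe is obtained by adding at least $\aleph_\omega$ random reals to a model of ZFC.
\end{enumerate}
Then for each $a<1/2$ there are $C\in\mathscr L_1$ and a non-atomic probability measure $\mu$ such that $\mu(C\sd H)\ge a$ for all $H\in\mathscr H$.
\end{theorem}

The constant is sharp, since $\{\emptyset,\R^3\}$ achieves error $1/2$. Case (1) refutes in ZFC the version of the conjecture in which the core has to satisfy the usual measurability condition.

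The closest earlier results concern liftings. The method of von Neumann and Stone \cite{vNS} gives, under CH, a Boolean lifting of the Borel sets modulo countable sets, and Balcerzak and G{\l}\k{a}b \cite{BG} showed that CH is necessary for this. Our positive results under CH, and for null cores, are direct applications of that method. But a core need not respect Boolean operations and may have larger dimension, so the absence of a lifting does not settle Pestov's question. Indeed, by Theorem \ref{th:B}(2) the conjecture can hold when no lifting exists. The main technical step of this paper is the construction of a substitute, which we call a \emph{lifting of finite order}.

The threshold $\aleph_\omega$ comes from the characterization of the alephs by Kuratowski and Sierpi\'nski \cite{K,S}, which Davies \cite{D1} transferred to lines in the plane. It entered learning theory through the undecidable problem of Ben-David et al.\ \cite{BHMSY}; see \cite{BMM} for a recent independence result on positive-only learning. In those works learnability itself is undecidable, whereas $\mathscr L_d$ is provably learnable. A different question from \cite[Section 10]{P}, on consistent rules for VC classes, is treated in \cite{CFR}.

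After fixing the setting, we study the classes $\mathscr L_d$ and prove the lower bounds for them. We then introduce liftings of finite order and construct them, first for semialgebraic sets and next in the Cohen model. The example under Martin's Axiom comes last, and Section \ref{s:proofs} assembles the three theorems.

\section{The setting}

The domain $\Omega$ is an uncountable standard Borel space, and a concept class is a non-empty family of its Borel subsets. Finite sets count as countable. Measures are Borel probability measures, identified with their completions. A set is \emph{universal null} if it is null for every non-atomic measure.

A \emph{learning rule} for $\mathscr C$ assigns a member of $\mathscr C$ to each finite labelled sample. Its error on a target $C$ is the measure of the symmetric difference between the output and $C$, and is required to be a measurable function of the sample. The rule is \emph{PAC under non-atomic measures} if its error on i.i.d.\ samples tends to zero in probability, uniformly in $C\in\mathscr C$ and in the non-atomic measure $\mu$. It is \emph{consistent} if it reproduces the labels of any sample labelled by a concept. The class is \emph{uniform Glivenko--Cantelli} under non-atomic measures if $\sup_{C\in\mathscr C}|\mu_s(C)-\mu(C)|\to0$ in probability, uniformly in such $\mu$. Here $\mu_s$ is the empirical measure on $s$ points. A class is \emph{image admissible Souslin} \cite{Du} if it is the family of all sections $B^y$, $y\in Y$, of a Borel set $B\subseteq\Omega\times Y$, with $Y$ standard Borel.

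Sets $A_1,\dots,A_m$ are \emph{shattered} by $\mathscr C$ if for each $I\subseteq\{1,\dots,m\}$ some concept contains the $A_i$ with $i\in I$ and misses the others. The supremum of the sizes of shattered families of uncountable sets is $\VC(\mathscr C\bmod\omega_1)$. Any core shatters some transversal of such a family, because only finitely many countable differences have to be avoided. This gives $\VC(\mathscr C\bmod\omega_1)\le\cd(\mathscr C)$. We need the following ZFC result.

\begin{theorem}[{Pestov \cite[Theorem 7.2]{P}}]\label{th:P}
A concept class that is PAC learnable under non-atomic measures has finite VC dimension modulo countable sets.
\end{theorem}

By the Sauer--Shelah lemma, a class of VC dimension at most $d$ has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\ge d\ge1$. We also use both halves of the Kuratowski--Sierpi\'nski theorem.

\begin{lemma}[\cite{K,S}]\label{l:K}
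\leavevmode
\begin{enumerate}
\item Let $|X|\ge\aleph_N$, where $N\ge1$. For $1\le i\le N$ and $t\in X^N$, let $E_i(t)\subseteq X$ be a countable set that does not depend on $t_i$. Then some $t$ satisfies $t_i\notin E_i(t)$ for all $i$.
\item Let $|T|\le\aleph_n$. There is a countable-to-one map $S\mapsto U(S)$ on the finite subsets of $T$ such that $U(S)\subseteq S$ and $|U(S)|\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $X_i\subseteq X$ of size $\aleph_i$, and choose $t_N,\dots,t_1$ in this order. Pick $t_i\in X_i$ outside all the sets $E_i(s_1,\dots,s_{i-1},\cdot,t_{i+1},\dots,t_N)$ with $s_j\in X_j$. Their union has size at most $\aleph_{i-1}$.

(2) For $n=0$ take $U(S)=\emptyset$. For $n>0$ we may assume $T=\omega_n$. By induction there is a map $U_\alpha$ for each $\alpha<\omega_n$, with values of size at most $n-1$. Put $U(\emptyset)=\emptyset$ and $U(S)=\{\alpha\}\cup U_\alpha(S\cap\alpha)$, where $\alpha=\max S$.
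\end{proof}

\section{A learnable class of lines}

Call a non-empty set $L_{k,b}$ a \emph{bundle}, and a set $\{z\}\times\N$ with $z\in\R^2$ a \emph{fibre}. Two distinct bundles meet in a finite subset of a single fibre. Hence a bundle that meets $C\in\mathscr L_d$ in an infinite set is one of the at most $d$ bundles making up $C$. Note also that $L_{0,b}=\emptyset$.

\begin{proposition}\label{p:learn}
We have $\VC(\mathscr L_d\bmod\omega_1)=d$. Under non-atomic measures, $\mathscr L_d$ is uniform Glivenko--Cantelli and every consistent rule for it is PAC. There is a consistent Borel rule.
\end{proposition}

\begin{proof}
The disjoint bundles $L_{1,1},\dots,L_{1,d}$ are shattered. Suppose $d+1$ uncountable sets are shattered. Some concept contains them all, so two of them meet the same bundle in uncountable sets. A concept containing the first of these contains that bundle, and so cannot miss the second. This contradiction proves the first assertion.

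Fix a non-atomic $\mu$. Call a bundle \emph{heavy} if it has positive measure, and \emph{light} otherwise. The measures of the heavy bundles sum to at most $1$. Almost surely, a sample of size $s$ has the following properties:
\begin{itemize}
\item no two of its points lie in the same fibre;
\item none of its points lies in two heavy bundles;
\item no light bundle contains three of its points.
\end{itemize}
The last follows from Fubini's theorem. Indeed, two points in different fibres lie in at most one bundle, whose parameters are Borel functions of the points, and if that bundle is light then a third point almost surely avoids it.

Let $\eta>0$ and $s>2d/\eta$. Summing Chebyshev's inequality over the heavy bundles shows that, with probability at least $1-1/(s\eta^2)$, they all satisfy $|\mu_s(L)-\mu(L)|<\eta$. On this event, and given the three properties above, $|\mu_s(C)-\mu(C)|\le d\eta$ for every $C\in\mathscr L_d$. This is the uniform Glivenko--Cantelli property.

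On the same event, let $C,D\in\mathscr L_d$ agree on the sample, and let $L$ be a heavy bundle of $C$ which is not a bundle of $D$. The sample points in $L$ belong to $D$, and each bundle of $D$ contains at most one of them. So $\mu_s(L)\le d/s$ and $\mu(L)<2\eta$. By symmetry, $\mu(C\sd D)\le4d\eta$. Thus consistent rules are PAC.

Finally, list the unions of at most $d$ bundles passing through sample points, according to the slopes and the indices of the points used. Output the first union that fits the labels, or $\emptyset$ if there is none. This rule is Borel and consistent.
\end{proof}

\begin{theorem}\label{th:lower}
Let $m\ge1$ and $N=d(2^m-1)$. If $\cc\ge\aleph_N$, then $\cd(\mathscr L_d)\ge dm$. If $\cc\ge\aleph_2$, then $\cd(\mathscr L_1)\ge2$.
\end{theorem}

\begin{proof}
Given a core, choose for each concept $C$ a member $H_C$ with $C\sd H_C$ countable. Let $E(C)$ be the projection of $C\sd H_C$ to $\R^2$.

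Index the coordinates of $t\in\R^N$ by the pairs $(g,i)$ with $0\le g<d$ and $1\le i<2^m$, and put
\[
z_g(t)=\sum_{i=1}^{2^m-1}t_{g,i}\,(1,2^{gm}i)\in\R^2.
\]
For $\iota\in\{0,\dots,2^m-1\}^d$, let $C_\iota(t)\in\mathscr L_d$ be the following union. For each $g$ with $\iota_g\ne0$, it includes the bundle over the line of slope $2^{gm}\iota_g$ through $z_g(t)$. Since $J(2^{gm}i)=gm+J(i)$, we have
\begin{equation}\label{eq:shatter}
(z_g(t),gm+j)\in C_\iota(t)\iff j\in J(\iota_g)\qquad(g<d,\ j<m).
\end{equation}

Fix $(g,i)$ and vary the coordinate $t_{g,i}$ alone. The point $z_g(t)$ moves injectively along a line of slope $2^{gm}i$, while the concepts $C_\iota(t)$ with $\iota_g\in\{0,i\}$ stay fixed. So only countably many values of $t_{g,i}$ put $z_g(t)$ into $E(C_\iota(t))$ for one of these $\iota$. By Lemma \ref{l:K}(1), there is $t$ such that $z_g(t)\notin E(C_\iota(t))$ for all $g$ and $\iota$. For this $t$, (\ref{eq:shatter}) remains true with $H_{C_\iota(t)}$ in place of $C_\iota(t)$. Hence the core shatters $dm$ points.

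For the second assertion, take $B\subseteq\R$ of size $\aleph_1$. Since $\cc>\aleph_1$, some line $\ell_{3,c}$ misses $E(\emptyset)\cup\bigcup_{b\in B}E(L_{1,b})$. Choose distinct $b,b'\in B$ such that $\ell_{3,c}$ meets $\ell_{1,b}$ and $\ell_{1,b'}$ in points $z,z'\notin E(L_{3,c})$. The hypotheses chosen for $\emptyset$, $L_{1,b}$, $L_{1,b'}$ and $L_{3,c}$ shatter $\{(z,0),(z',0)\}$.
\end{proof}

\section{Approximation by classes of finite VC dimension}\label{s:approx}

An approximation of $\mathscr L_1$ by a VC class produces a violation of Fubini's theorem. For $t\in[0,1]^N$, write $t^{-i}$ for $t$ with the $i$th coordinate omitted.

\begin{lemma}\label{l:fubini}
Let $\mathscr H$ be a class of universally measurable sets with $\VC(\mathscr H)=D<\infty$, and let $0<a<1/2$. Suppose that for every $C\in\mathscr L_1$ and every non-atomic $\mu$, some $H\in\mathscr H$ has $\mu(C\sd H)<a$. Then there are $N$ and functions $g_0,\dots,g_{N-1}\colon[0,1]^N\to[0,1]$, with $g_i$ Lebesgue measurable in the variable $t_i$, such that
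\begin{equation}\label{eq:fubini}
\int_0^1g_i(t)\,dt_i<a\quad\text{for all $i$ and $t^{-i}$},
\qquad
\frac1N\sum_{i<N}g_i(t)>a\quad\text{for all $t$}.
\end{equation}
If $\mathscr H$ is image admissible Souslin, the $g_i$ can be taken jointly Lebesgue measurable.
\end{lemma}

\begin{proof}
Fix $a<a'<1/2$. Choose $m$ so large that
\[
a'\bigl(1-(m+1)^De^{-2(1/2-a')^2m}\bigr)>a,
\]
and put $N=2^m$ and $z(t)=\sum_{i<N}t_i(1,i)$. Let $C_i=\ell\times J(i)$, where $\ell$ is the line of slope $i$ through $z(t)$. Let $\mu_i$ be the law of $(z(t),j)$ when $t^{-i}$ is fixed and $(t_i,j)$ is uniform on $[0,1]\times\{0,\dots,m-1\}$. Both $C_i$ and the non-atomic measure $\mu_i$ depend only on $t^{-i}$. Choose $H_i\in\mathscr H$, also depending only on $t^{-i}$, with $\mu_i(C_i\sd H_i)<a$. Define
\[
g_i(t)=\tfrac1m\bigl|\{j<m:(z(t),j)\in C_i\sd H_i\}\bigr|.
\]
The first inequality in (\ref{eq:fubini}) is immediate.

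For fixed $t$, the traces of the $C_i$ on $\{z(t)\}\times\{0,\dots,m-1\}$ run through all its subsets, whereas $\mathscr H$ has at most $(m+1)^D$ traces there. By Hoeffding's inequality, a Hamming ball of radius $a'm$ contains a fraction at most $e^{-2(1/2-a')^2m}$ of the subsets. The second inequality now follows from the choice of $m$.

Suppose $\mathscr H=\{B^y:y\in Y\}$ with $B$ Borel. The set of pairs $(t^{-i},y)$ with $\mu_i(C_i\sd B^y)<a$ is Borel and has a non-empty section over every $t^{-i}$. The Jankov--von Neumann theorem \cite[18.1]{Ke} gives a universally measurable choice of $y$, and with this choice $g_i$ is measurable.
\end{proof}

The next lemma is a variant of the strong Fubini theorems of Friedman \cite{F} and Shipman \cite{Sh}. We include a proof, since we do not assume that iterated integrals exist.

\begin{lemma}\label{l:random}
After adding $\kappa\ge\aleph_\omega$ random reals, there are no functions as in (\ref{eq:fubini}) with $a$ rational.
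\end{lemma}

\begin{proof}
We force with the measure algebra of the product measure $\lambda$ on $[0,1]^\kappa$, and write $r$ for the generic point. Suppose a condition $p$ forces (\ref{eq:fubini}) for given $N$, $a$ and names $\dot g_i$. Regard $p$ as a set of positive measure depending on countably many coordinates.

Let $\alpha\in\kappa^N$ and $i<N$. Then $p$ forces that the function of $t_i$ obtained from $\dot g_i$ by substituting $t_j=r_{\alpha_j}$ for $j\ne i$ has a Borel majorant with integral less than $a$. A name for such a majorant can be written as $h_i(r\res S_i,\cdot)$. Here $S_i\subseteq\kappa$ is countable, $h_i\colon[0,1]^{S_i}\times[0,1]\to[0,1]$ is Borel, and both are in the ground model. Choose them depending only on $i$ and $\alpha^{-i}$, with $S_i$ containing the coordinates of $p$. Then $\int h_i(w\res S_i,u)\,du<a$ for almost all $w\in p$.

By Lemma \ref{l:K}(1), applied in the ground model, some $\alpha$ has $\alpha_i\notin S_i$ for all $i$. For this $\alpha$, the ordinary Fubini theorem gives
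\[
\int_ph_i(w\res S_i,w_{\alpha_i})\,d\lambda(w)<a\lambda(p)\qquad(i<N).
\]
But $p$ forces the second inequality in (\ref{eq:fubini}), so the average of these integrands exceeds $a$ almost everywhere on $p$. This is a contradiction.
\end{proof}

\section{Liftings of finite order}

Let $\mathscr A$ be an algebra of Borel subsets of $\Omega$. An ultrafilter on $\mathscr A$ is \emph{thick} if all its members are uncountable. The thick ultrafilters form a compact space, namely the Stone space of $\mathscr A$ modulo countable sets. Any family of uncountable members of $\mathscr A$ that is closed under finite intersections extends to a thick ultrafilter. We write $\xi(A)=1$ if $A\in\xi$, and $\xi(A)=0$ otherwise.

As in \cite[Theorem 5.1]{P}, a class $\mathscr C\subseteq\mathscr A$ shatters at most $\VC(\mathscr C\bmod\omega_1)$ thick ultrafilters. Indeed, take the finite partition generated by concepts that do the shattering. The cells selected by the ultrafilters are uncountable and are shattered.

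\begin{definition}
A map $\rho$ from $\mathscr A$ to subsets of $\Omega$ has \emph{order $r$} if for each $x\in\Omega$ there are thick ultrafilters $\xi_1,\dots,\xi_r$ such that the truth of $x\in\rho(A)$ is determined by $\xi_1(A),\dots,\xi_r(A)$. It is a \emph{lifting of order $r$} if in addition $A\sd\rho(A)$ is countable for every $A$.
\end{definition}

A Boolean lifting has order $1$. The following count is the usual one for Boolean combinations of VC classes; compare \cite[Lemma 3.2.3]{BEHW}.

\begin{lemma}\label{l:count}
Let $\rho$ have order $r$, and let $\mathscr C\subseteq\mathscr A$ have $\VC(\mathscr C\bmod\omega_1)=d<\infty$. Then $\VC(\rho(\mathscr C))\le2d\log_2(3r)$. If $r=1$, then $\VC(\rho(\mathscr C))\le d$.
\end{lemma}

\begin{proof}
If $\rho(\mathscr C)$ shatters $m$ points, then $\mathscr C$ has at least $2^m$ traces on a set of at most $mr$ thick ultrafilters. When $r=1$ or $d=0$, this gives $m\le d$. Otherwise we may assume $u=m/d\ge1$, and the Sauer--Shelah lemma gives $2^u\le eru$. This inequality fails at $u=2\log_2(3r)$, because $2e\log_2(3r)\le2er\log_23<9r$. It also fails for larger $u$, since $2^u/u$ is increasing there.
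\end{proof}

Say that $x$ is \emph{generic} for an algebra of sets if it lies in no countable member of the algebra. All but countably many points are generic for a given countable algebra. The next result is the argument of \cite{vNS} in this language.

\begin{proposition}\label{p:vNS}
There is a map $\rho$ of order $1$ on the Borel sets such that $|B\sd\rho(B)|<\cc$ for all $B$.
\end{proposition}

\begin{proof}
Enumerate the Borel sets as $B_\alpha$, $\alpha<\cc$, and let $\mathscr B_\alpha$ be the algebra generated by the $B_\beta$ with $\beta<\alpha$. Given $x$, form the union of those $\mathscr B_\alpha$ for which $x$ is generic. Extend the family of its members containing $x$ to a thick ultrafilter $\xi_x$. Put $\rho(B)=\{x:B\in\xi_x\}$. Then $B_\alpha\sd\rho(B_\alpha)$ is covered by the countable members of $\mathscr B_{\alpha+1}$, so it has size at most $|\alpha|+\aleph_0$.
\end{proof}

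Without CH we shall attach several algebras to each point, and we need a condition that lets us combine them. For a finite partition $\PP$ of $\Omega$, let $\PP[x]$ be the cell containing $x$. Empty cells are allowed.

\begin{definition}
Finite partitions $\PP$ and $\QQ$ are \emph{linked at $x$} if there are $P\in\PP$ and $Q\in\QQ$ such that the three sets
\[
\PP[x]\cap Q,\qquad P\cap Q,\qquad P\cap\QQ[x]
\]
are uncountable.
\end{definition}

This relation is symmetric and passes to coarser partitions. It can hold even when $\PP[x]\cap\QQ[x]=\{x\}$.

\begin{lemma}\label{l:glue}
Let $n\ge2$. Suppose that to each $x\in\Omega$ are attached at most $n$ subalgebras $\mathscr A_k(x)$ of $\mathscr A$ such that:
\begin{enumerate}
\item[(i)] each $A\in\mathscr A$ belongs to $\bigcup_k\mathscr A_k(x)$ for all but countably many $x$;
\item[(ii)] $x$ is generic for each $\mathscr A_k(x)$;
\item[(iii)] for $k\ne l$, any finite partitions $\PP\subseteq\mathscr A_k(x)$ and $\QQ\subseteq\mathscr A_l(x)$ are linked at $x$.
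\end{enumerate}
Then $\mathscr A$ has a lifting of order $3\binom n2$, and every class $\mathscr C\subseteq\mathscr A$ satisfies (\ref{eq:upper}).
\end{lemma}

\begin{proof}
By (ii), adding copies of $\{\emptyset,\Omega\}$ preserves the hypotheses. So we may assume that exactly $n$ algebras are attached to each point.

Fix $x$ and $k<l$. For $\PP,\QQ$ as in (iii), consider the triples $(\xi,\eta,\zeta)$ of thick ultrafilters such that:
\begin{itemize}
\item $\xi$ contains $\PP[x]$, and $\eta,\zeta$ contain the same cell of $\PP$;
\item $\zeta$ contains $\QQ[x]$, and $\xi,\eta$ contain the same cell of $\QQ$.
\end{itemize}
These triples form a closed set, which is non-empty by (iii) and shrinks when the partitions are refined. By compactness, one triple works for all $\PP,\QQ$. It satisfies
\[
\mathbf 1_A(x)=\xi(A)-\eta(A)+\zeta(A)\qquad\text{for all }A\in\mathscr A_k(x)\cup\mathscr A_l(x).
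\]

Choose such a triple for each pair $k<l$, obtaining $r=3\binom n2$ ultrafilters. If two members of $\bigcup_k\mathscr A_k(x)$ agree on all of them, then they agree at $x$. Declare $x\in\rho(A)$ when $A$ agrees on these ultrafilters with some member of $\bigcup_k\mathscr A_k(x)$ containing $x$. Then $\rho$ has order $r$, and $\rho(A)$ agrees with $A$ at $x$ whenever $A\in\bigcup_k\mathscr A_k(x)$. By (i), $\rho$ is a lifting. Since $3r\le(3n)^2$, Lemma \ref{l:count} gives (\ref{eq:upper}).
\end{proof}

We shall verify (iii) by making several independent copies of a supposed counterexample and applying the next lemma. Its pigeonhole step is borrowed from Shelah's proof of the Hales--Jewett theorem \cite{She}.

\begin{lemma}\label{l:pigeon}
Let $\PP$ be a partition with $s$ cells, let $x_0,\dots,x_s$ lie in one of them, and let $\QQ_0,\dots,\QQ_s$ be finite partitions. Suppose that
\begin{enumerate}
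\item[(a)] $\bigcap_{i\le s}\QQ_i[x_j]$ is uncountable for every $j$;
\item[(b)] $\PP[x_j]\cap\QQ_i[x_j]$ is uncountable whenever $i\ne j$.
\end{enumerate}
Then $\PP$ and $\QQ_i$ are linked at $x_i$ for some $i$.
\end{lemma}

\begin{proof}
For each $j$, choose $P_j\in\PP$ having uncountable intersection with the set in (a). There are $i\ne j$ with $P_i=P_j$. Take $P=P_i$ and $Q=\QQ_i[x_j]$. Then $\PP[x_i]\cap Q$ is uncountable by (b), $P\cap Q$ by the choice of $P_j$, and $P\cap\QQ_i[x_i]$ by the choice of $P_i$.
\end{proof}

\section{The semialgebraic case}

We use the following standard facts about the real field \cite{vdD}. The definable sets are the semialgebraic ones. A real is definable from given parameters exactly when it is algebraic over the field they generate. A countable definable set is finite, and its points are definable from the same parameters. The finite members of a definable family have bounded size, so uncountability is a first-order condition on the parameters. An infinite definable subset of $\R$ contains an interval.

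Assume $\cc=\aleph_n$ with $2\le n<\omega$. Fix a transcendence basis $T$ of $\R$ over $\mathbb Q$. For $S\subseteq T$, let $R_S$ be the field of reals algebraic over $\mathbb Q(S)$. Each $x\in\R^q$ has a least set $S(x)\subseteq T$ with $x\in R_{S(x)}^q$, and this set is finite. Put $U(x)=U(S(x))$, with $U$ as in Lemma \ref{l:K}(2). Since $R_S$ is countable for finite $S$,
\begin{equation}\label{eq:ctble}
\{x\in\R^q:U(x)\subseteq S\}\text{ is countable for every finite }S\subseteq T.
\end{equation}

\begin{theorem}\label{th:semi}
If $\cc=\aleph_n$ with $2\le n<\omega$, the algebra of semialgebraic subsets of $\R^q$ satisfies the hypotheses of Lemma \ref{l:glue}.
\end{theorem}

\begin{proof}
For $u\in T$, let $\mathscr A_u$ be the algebra of sets definable over $T\setminus\{u\}$. Attach to $x$ the algebras $\mathscr A_u$ with $u\in U(x)$. Every semialgebraic set is definable over a finite subset of $T$, so (\ref{eq:ctble}) gives (i). If $u\in U(x)$, then $x\notin R_{T\setminus\{u\}}^q$, which gives (ii).

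For (iii), let $u\ne v$ be in $U(x)$, and suppose that $\PP\subseteq\mathscr A_v$ and $\QQ\subseteq\mathscr A_u$ are not linked at $x$. Choose a finite $F\subseteq T\setminus\{u,v\}$ such that $\PP$ is definable over $F\cup\{u\}$, $\QQ$ over $F\cup\{v\}$, and $x$ over $F\cup\{u,v\}$. Write $\QQ=\QQ^v$ and $x=f(u,v)$, where the family $(\QQ^w)_{w\in\R}$ and the function $f$ are definable over $F$. Since $u,v\in S(x)$, the exchange property gives functions $\varphi,\psi$, definable over $F$, with $u=\varphi(v,x)$ and $v=\psi(u,x)$.

Consider the set of $w\in\R$ for which $\QQ^w$ is a partition and the point $x^w=f(u,w)$ satisfies
\[
x^w\in\PP[x],\qquad u=\varphi(w,x^w),\qquad w=\psi(u,x^w),\qquad \PP,\QQ^w\text{ are not linked at }x^w.
\]
This set is definable over $F\cup\{u\}$ and contains $v$. It is therefore infinite and contains an interval. Let $s=|\PP|$, and choose $w_0,\dots,w_s$ in the interval, algebraically independent over $R_{F\cup\{u\}}$. Put $x_j=x^{w_j}$ and $\QQ_j=\QQ^{w_j}$.

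If condition (a) of Lemma \ref{l:pigeon} failed at $j$, then $x_j$, and hence $u=\varphi(w_j,x_j)$, would be algebraic over $F\cup\{w_0,\dots,w_s\}$. If (b) failed for $i\ne j$, then $x_j$, and hence $w_j=\psi(u,x_j)$, would be algebraic over $F\cup\{u,w_i\}$. Both conclusions contradict algebraic independence. So the lemma applies, and contradicts the choice of the $w_j$.
\end{proof}

For $\mathscr L_1$, a direct argument in the manner of \cite{D1} gives the exact value.

\begin{proposition}\label{p:exact}
If $\cc=\aleph_n$ with $2\le n<\omega$, then $\cd(\mathscr L_1)=\max\{2,\lfloor\log_2(n+1)\rfloor\}$.
\end{proposition}

\begin{proof}
The lower bound is Theorem \ref{th:lower}. By (\ref{eq:ctble}), the sets
\[
H_{k,b}=\{z\in\ell_{k,b}:U(z)\not\subseteq S(b)\}\times J(k)
\]
form a core. If distinct lines $\ell_{k,b},\ell_{k',b'}$ meet at $z$, then $S(z)\subseteq S(b)\cup S(b')$. So the sets $U(z)\setminus S(b)$, for the lines through $z$, are pairwise disjoint. It follows that at most $n$ hypotheses meet any one fibre. A shattered set of $m$ points in a fibre therefore has $2^m-1\le n$. Two points in different fibres lie together in at most one hypothesis, so a shattered set containing them has no third point.
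\end{proof}

\section{Borel concepts in the Cohen model}

In a Cohen extension, the generic coordinates can play the part of the transcendence basis. Two difficulties arise: supports are now countably infinite, and each support carries $\aleph_1$ reals. We deal with them by an iterated filtration of the kind introduced by Davies \cite{D2}. The Cohen model with $\cc=\aleph_2$ was used in \cite{CFZ} to obtain Borel liftings modulo Lebesgue null sets.

Let $V$ satisfy CH, let $\kappa=\omega_n$ with $2\le n<\omega$, and let $G\in2^\kappa$ be generic for the forcing by finite partial functions. Then $\cc=\aleph_n$ in $V[G]$. For $B\subseteq\kappa$ in $V$, put $V_B=V[G\res B]$. By the Borel isomorphism theorem we may take $\Omega=2^\N$. Borel sets are reinterpreted in larger models through their codes. All models below have the same cardinals. We use these standard facts \cite{J}.
\begin{enumerate}
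\item[(F1)] A real lying in two mutually generic extensions of a model lies in that model. In particular, a real in both $V_A$ and $V_B$ is in $V_{A\cap B}$.
\item[(F2)] Countability of a Borel set coded in a model $M$ is absolute between $M$ and its extensions. If the set is countable, all its points are in $M$. Otherwise uncountably many of them are.
\item[(F3)] Each real in $V_B$ lies in $V_S$ for some countable $S\subseteq B$ in $V$. Each Borel set coded in $V_B$ has a \emph{presentation} $c=(S,\widehat C)\in V$. Here $S\subseteq B$ is countable, $\widehat C\subseteq2^S\times\Omega$ is Borel, and the given set is $c^G$, where $c^g=\{x:(g\res S,x)\in\widehat C\}$. We call $S$ the support of $c$.
\item[(F4)] If $|B|\le\aleph_1$, then $V_B$ satisfies CH.
\end{enumerate}

First we describe the trace of a Borel set on a smaller model. Let $c=(S,\widehat C)$ be a presentation, let $B\subseteq\kappa$ be in $V$, and let $g\in2^\kappa$. For $x\in\Omega$, put
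\[
Y_x=\{y\in2^{S\setminus B}:((g\res(S\cap B))\cup y,\,x)\in\widehat C\}.
\]
Let $\mathcal T^g(c,B)$ be the countable family of all the sets
\[
\{x:Y_x\text{ is comeagre in }O\},\qquad\{x:Y_x\text{ is meagre in }O\},
\]
where $O$ ranges over the non-empty basic open subsets of $2^{S\setminus B}$. Category quantifiers preserve Borel sets, by a recursion on codes \cite[16.1]{Ke}. Hence these sets have presentations with support $S\cap B$. In particular, they depend on $g$ only through $g\res(S\cap B)$.

\begin{lemma}\label{l:trace}
Let $M\supseteq V$ be a model containing $g\res B$, over which $g\res(\kappa\setminus B)$ is generic. Then each $x\in\Omega\cap M$ lies in some $T\in\mathcal T^g(c,B)$ such that the indicator of $c^g$ is constant on $T\cap M$.
\end{lemma}

\begin{proof}
The point $y=g\res(S\setminus B)$ avoids every meagre Borel set coded in $M$. The set $Y_x$ is coded in $M$ and has the Baire property. So $y$ has a basic neighbourhood $O$ in which $Y_x$ is either comeagre or meagre. Let $T$ be the corresponding member of $\mathcal T^g(c,B)$. For every $x'\in T\cap M$, the set $Y_{x'}$ is coded in $M$. Hence $y\in Y_{x'}$ in the first case and $y\notin Y_{x'}$ in the second. Finally, $y\in Y_{x'}$ means that $x'\in c^g$.
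\end{proof}

\begin{lemma}\label{l:cohenlink}
Let $K\subseteq A\subseteq\kappa$ be in $V$, let $W=V_{\kappa\setminus K}$, and let $x$ be a point of $V_A\setminus W$. Let $\PP$ be a finite Borel partition coded in $W$, and let $\QQ$ be the partition generated by $c_1^G,\dots,c_m^G$. Suppose that
\begin{equation}\label{eq:gen}
x\text{ is generic for the algebra generated by }\bigcup_{h\le m}\bigl(\mathcal T^G(c_h,A)\cup\mathcal T^G(c_h,A\setminus K)\bigr).
\end{equation}
Then $\PP$ and $\QQ$ are linked at $x$.
\end{lemma}

\begin{proof}
Suppose not. Regard $V[G]$ as the extension of $W$ by $G\res K$, and choose a name for $x$ which belongs to $V_{A\setminus K}$. Some finite $p\subseteq G\res K$ forces over $W$ the following four statements: the named point is not in $W$; it lies in the cell $\PP[x]$; it satisfies (\ref{eq:gen}); and the two partitions are not linked at it.

Let $s=|\PP|$. Pass to an extension $W[b_0,\dots,b_s]$, where the $b_j\in2^K$ are mutually generic and extend $p$. Put $G_j=(G\res(\kappa\setminus K))\cup b_j$. Let $x_j$ and $\QQ_j$ be the point and the partition obtained by using $G_j$ in place of $G$. The four statements hold for them in $W[b_j]$, and by (F2) they persist in $W[b_0,\dots,b_s]$. We check the hypotheses of Lemma \ref{l:pigeon} in that model.

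For $i\ne j$, (F1) gives $x_j\notin W[b_i]$. The set $\PP[x_j]\cap\QQ_i[x_j]$ is coded in $W[b_i]$ and contains $x_j$, so it is uncountable by (F2). This is (b).

For (a), fix $j$ and put $M=V_{A\setminus K}[b_j]=V[G_j\res A]$. This model contains $x_j$. By the product lemma, Lemma \ref{l:trace} applies to $M$ with $(g,B)=(G_j,A)$, and also with $(g,B)=(G_i,A\setminus K)$ for each $i\ne j$. Moreover,
\[
\mathcal T^{G_i}(c_h,A\setminus K)=\mathcal T^{G_j}(c_h,A\setminus K),
\]
since $G_i$ and $G_j$ agree outside $K$. Thus, for all $i$ and $h$, there is a set
\[
T_{i,h}\in\mathcal T^{G_j}(c_h,A)\cup\mathcal T^{G_j}(c_h,A\setminus K)
\]
containing $x_j$ such that the indicator of $c_h^{G_i}$ is constant on $T_{i,h}\cap M$. The finite intersection $T=\bigcap_{i,h}T_{i,h}$ is coded in $M$, and it is uncountable by (\ref{eq:gen}) for $x_j$ and $G_j$. By (F2), $T\cap M$ is uncountable. It is contained in $\bigcap_i\QQ_i[x_j]$, which proves (a).

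So $\PP$ and some $\QQ_i$ are linked at $x_i$, contrary to what $p$ forces.
\end{proof}

\begin{theorem}\label{th:cohen}
In $V[G]$, the algebra of all Borel subsets of $\Omega$ satisfies the hypotheses of Lemma \ref{l:glue}.
\end{theorem}

\begin{proof}
\emph{Addresses.} In $V$, define sets $A_t\subseteq\kappa$, indexed by sequences $t$ of ordinals of length $k\le n-1$, with $|A_t|\le\aleph_{n-k}$. Start with $A_\emptyset=\kappa$. If $k<n-1$, well-order $A_t$ in type at most $\omega_{n-k}$. For $\alpha<\omega_{n-k}$, let $A_{t\alpha}$ consist of the elements of $A_t$ of rank less than $\alpha$.

The \emph{address} of $x\in\Omega$ is $t=(\alpha_1,\dots,\alpha_{n-1})$, where $\alpha_k$ is, successively, the least ordinal with $x\in V_{A_{\alpha_1\dots\alpha_k}}$. By (F3), each $\alpha_k$ exists and is zero, a successor, or a limit of countable cofinality.

For each address $t$ that occurs, write $A=A_t$. For $1\le k<n$, fix a countable cofinal subset $I_{t,k}$ of $\alpha_k$, empty when $\alpha_k=0$, and put
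\[
\mathcal K_{t,k}=\{A\setminus A_{\alpha_1\dots\alpha_{k-1}\beta}:\beta\in I_{t,k}\},\qquad\mathcal K_t=\bigcup_{k<n}\mathcal K_{t,k}.
\]
Each $\mathcal K_{t,k}$ is a countable chain. If $x$ has address $t$, the minimality of the $\alpha_k$ gives $x\notin V_{A\setminus K}$ for all $K\in\mathcal K_t$. Since $x\in V_A$, (F1) yields
\begin{equation}\label{eq:outside}
x\notin V_{\kappa\setminus K}\qquad(K\in\mathcal K_t).
\end{equation}

\emph{The algebras.} Let $x$ have address $t$. For $k<n$, let $\mathscr A_k(x)$ consist of $\emptyset$, $\Omega$, and all Borel sets coded in $V_{\kappa\setminus K}$ for some $K\in\mathcal K_{t,k}$. This is an algebra because $\mathcal K_{t,k}$ is a chain.

By (F4), the Borel sets coded in $V_A$ form an increasing union of countable algebras $\mathscr B_{t,\gamma}$, $\gamma<\omega_1$, beginning with the trivial one. Fix such a chain for each $t$. Let $\mathscr B(x)$ be the union of those $\mathscr B_{t,\gamma}$ for which $x$ is generic. Fix also a presentation $c$ for each Borel set $C$, and put
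\[
\mathcal T_t(C)=\mathcal T^G(c,A)\cup\bigcup_{K\in\mathcal K_t}\mathcal T^G(c,A\setminus K).
\]
This is a countable family of sets coded in $V_A$. Let $\mathscr A_n(x)$ be the algebra generated by the sets $C$ with $\mathcal T_t(C)\subseteq\mathscr B(x)$.

\emph{Condition (i).} Let $S$ be the support of the fixed presentation of $C$. For an index $u$ of length less than $n-1$, call $\alpha$ a \emph{jump at $u$} if there is no $\beta<\alpha$ with $S\cap A_{u\alpha}\subseteq A_{u\beta}$. The sets $S\cap A_{u\alpha}$ at the jumps form a strictly increasing well-ordered chain of subsets of $S$. So there are countably many jumps at each $u$, and only countably many addresses consist entirely of jumps.

Suppose the $k$th term of the address $t$ of $x$ is not a jump. Then $S\cap A_t\subseteq A_{\alpha_1\dots\alpha_{k-1}\beta}$ for some $\beta\in I_{t,k}$. Hence $S$ misses a member of $\mathcal K_{t,k}$, and $C\in\mathscr A_k(x)$.

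For each of the countably many remaining addresses $t$, choose $\gamma$ with $\mathcal T_t(C)\subseteq\mathscr B_{t,\gamma}$. All but countably many points with address $t$ are generic for $\mathscr B_{t,\gamma}$, and for these points $C\in\mathscr A_n(x)$.

\emph{Condition (ii).} For $k<n$, use (\ref{eq:outside}) and (F2). Next, let $C_1,\dots,C_m$ be generators of $\mathscr A_n(x)$. Apply Lemma \ref{l:trace} to each of them, with $M=V_A$ and $B=A$, and intersect the resulting sets. We obtain $T\in\mathscr B(x)$ containing $x$ such that the indicator of every $C_h$ is constant on $T\cap V_A$. The set $T$ is uncountable, and by (F2) so is $T\cap V_A$. Thus the cell of $x$ in the partition generated by the $C_h$ is uncountable.

\emph{Condition (iii).} Let $k<l\le n$, and take finite partitions $\PP\subseteq\mathscr A_k(x)$ and $\QQ\subseteq\mathscr A_l(x)$. If either algebra is trivial, (ii) suffices. Otherwise $\PP$ is coded in $V_{\kappa\setminus K}$ for some $K\in\mathcal K_{t,k}$. In view of (\ref{eq:outside}) and Lemma \ref{l:cohenlink}, it is enough to refine $\QQ$ to a partition whose generators have presentations satisfying (\ref{eq:gen}).

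If $l=n$, use finitely many of the generators of $\mathscr A_n(x)$, with their fixed presentations. All the sets in (\ref{eq:gen}) then belong to $\mathscr B(x)$. If $l<n$, present the cells of $\QQ$ with supports disjoint from a single $K'\in\mathcal K_{t,l}$. All the sets in (\ref{eq:gen}) are then coded in $V_{\kappa\setminus K'}$, which does not contain $x$. In both cases (\ref{eq:gen}) holds.
\end{proof}

\section{A counterexample under Martin's Axiom}

When $\cc=\aleph_2$, the class $\mathscr L_1$ has a core of dimension $2$, so a different example is needed. The following lemma adapts to compact sets the constructions of almost disjoint families on $\omega_1$ due to Baumgartner \cite{B} and Wage \cite{W}. The chain condition argument is the usual one from that setting.

\begin{lemma}[Assuming MA$+\neg$CH]\label{l:MA}
There are a set $X\subseteq2^\N$ of size $\aleph_1$ and compact sets $K_\xi\subseteq2^\N$, $\xi<\omega_2$, such that each $K_\xi\cap X$ is uncountable and $K_\xi\cap K_\eta$ is a finite subset of $X$ whenever $\xi\ne\eta$.
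\end{lemma}

\begin{proof}
Start with disjoint uncountable compact sets $K_\xi$, $\xi<\omega_1$, and form $X$ by taking $\aleph_1$ points from each. At stage $\xi\in[\omega_1,\omega_2)$, list the earlier sets without repetition as $F_\alpha$, $\alpha<\omega_1$. The union of countably many of them omits uncountably many points of $X$, since it meets any further $F_\alpha$ in a countable set. So we may choose distinct points $y_\alpha\in X\setminus\bigcup_{\beta<\alpha}F_\beta$. The set $Y$ of these points meets each $F_\alpha$ in a countable set. After removing countably many points, we may assume that every open set meeting $Y$ contains uncountably many of its points.

Write $F_a=\bigcup_{\alpha\in a}F_\alpha$. A condition is a triple $(s,a,O)$, where $s\subseteq Y$ is finite and non-empty, $a\subseteq\omega_1$ is finite, and $O\supseteq s$ is clopen. A condition $(s',a',O')$ extends it if
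\[
s'\supseteq s,\qquad a'\supseteq a,\qquad O'\subseteq O,\qquad(s'\setminus s)\cap F_a=\emptyset.
\]

Suppose $(s_\gamma,a_\gamma,O_\gamma)$, $\gamma<\omega_1$, is an antichain. We may assume that the $O_\gamma$ are equal, that the $s_\gamma$ and the $a_\gamma$ form $\Delta$-systems with roots $s$ and $a$, and that the sets $s_\gamma\setminus s=\{y_{\gamma,1},\dots,y_{\gamma,m}\}$ have a common size. These last sets are disjoint, and each $F_\alpha\cap Y$ is countable. So we may also arrange that $s_\delta\setminus s$ misses $F_a$ and all $F_{a_\gamma}$ with $\gamma<\delta$. Incompatibility now forces $s_\gamma\setminus s$ to meet $F_{a_\delta\setminus a}$ whenever $\gamma<\delta$.

Fix a non-principal ultrafilter on $\omega$. For each $\delta\ge\omega$ there are $i\le m$ and $\alpha\in a_\delta\setminus a$ such that $\{\gamma<\omega:y_{\gamma,i}\in F_\alpha\}$ belongs to the ultrafilter. Two values of $\delta$ share the same $i$. They yield two distinct sets $F_\alpha$ with infinite intersection, which is impossible. Hence the poset is ccc.

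The following requirements on $(s,a,O)$ define $\aleph_1$ dense sets.
\begin{itemize}
\item For each $\beta<\omega_1$: the set $s$ contains some $y_\alpha$ with $\alpha>\beta$. This can be met because $(O\cap Y)\setminus F_a$ is uncountable.
\item For each $\alpha<\omega_1$ and $j\in\N$: we have $\alpha\in a$, and every point of $O\cap F_\alpha$ is within $2^{-j}$ of a point of $s\cap F_\alpha$. This can be met by shrinking $O$ around $s$.
\end{itemize}
Take a filter meeting them all, and let $K_\xi$ be the intersection of its sets $O$. Then $K_\xi$ contains all the sets $s$ of the filter, and hence uncountably many points of $X$. The finite set $s\cap F_\alpha\subseteq X$ is the same for all conditions in the filter with $\alpha\in a$. By the second requirement, it equals $K_\xi\cap F_\alpha$.
\end{proof}

\begin{theorem}[Assuming MA$+\neg$CH]\label{th:MA}
There is a class $\mathscr C$ of closed subsets of $2^\N\times\N$ which is PAC learnable under non-atomic measures and has $\VC(\mathscr C\bmod\omega_1)=1$ and $\cd(\mathscr C)=\infty$.
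\end{theorem}

\begin{proof}
Take $X$ and $K_\xi$ from Lemma \ref{l:MA}. Since $\cc\ge\aleph_2$, there is an independent family $J_\xi$, $\xi<\omega_2$, of subsets of $\N$: every membership pattern on finitely many of these sets is realized by some integer \cite{J}. Let $\mathscr C$ consist of $\emptyset$ and the sets $C_\xi=K_\xi\times J_\xi$. The $C_\xi$ are uncountable and have pairwise countable intersections, so $\VC(\mathscr C\bmod\omega_1)=1$.

Outside $X\times\N$, which is universal null by MA, the concepts are disjoint. If the sample has a positive point outside $X\times\N$, output the concept containing the first such point. If there is no such point or concept, output $\emptyset$. On a target $C$ and $s$ examples, the error is almost surely $0$ when there is a positive example and $\mu(C)$ when there is none. So it is measurable, and it exceeds $\epsilon$ with probability at most $(1-\epsilon)^s$.

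Now let each $H_\xi$ differ from $C_\xi$ by a countable set. Choose $x_\xi\in K_\xi\cap X$ outside the projection of $C_\xi\sd H_\xi$. As $|X|=\aleph_1$, some $x$ equals $x_\xi$ for infinitely many $\xi$. For those $\xi$, the trace of $H_\xi$ on $\{x\}\times\N$ is $\{x\}\times J_\xi$. Given $m$, label $2^m$ of these indices as $\xi_I$, $I\subseteq\{1,\dots,m\}$. By independence, for each $i\le m$ there is an integer $j_i$ that lies in $J_{\xi_I}$ exactly when $i\in I$. The points $(x,j_1),\dots,(x,j_m)$ are shattered by the $H_\xi$.
\end{proof}

\section{Proofs of the three theorems from the Introduction}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:A}}

Let $\cc=\aleph_n$. If $n=1$, Proposition \ref{p:vNS} and Lemma \ref{l:count} give $\cd(\mathscr C)=\VC(\mathscr C\bmod\omega_1)$ for every class. This proves (\ref{eq:upper}) and $\cd(\mathscr L_1)=1$. If $n\ge2$, then (\ref{eq:upper}) follows from Theorem \ref{th:semi} and Lemma \ref{l:glue}, and Proposition \ref{p:exact} gives $\cd(\mathscr L_1)$. For (\ref{eq:lower}), apply Theorem \ref{th:lower} with $m=\lfloor\log_2(1+n/d)\rfloor$, the case $m=0$ being trivial.

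\noindent(1)$\Rightarrow$(2): the class $\mathscr L_1$ consists of semialgebraic sets and is learnable by Proposition \ref{p:learn}.

\noindent(2)$\Rightarrow$(3): if $\cc\ge\aleph_\omega$, then Theorem \ref{th:lower} applies to every $m$.

\noindent(3)$\Rightarrow$(1): combine Theorem \ref{th:P} with (\ref{eq:upper}). \qed

\subsection{Proof of Theorem \ref{th:B}}

\noindent(1): the identity under CH was obtained above. If CH fails, then $\cd(\mathscr L_1)\ge2$ by Theorem \ref{th:lower}, while $\VC(\mathscr L_1\bmod\omega_1)=1$.

\noindent(2): Theorem \ref{th:cohen} and Lemma \ref{l:glue} give (\ref{eq:upper}). The core conjecture follows by Theorem \ref{th:P}.

\noindent(3): this is Theorem \ref{th:MA}. The final assertion follows from (1), (3) and Theorem \ref{th:P}. \qed

\subsection{Proof of Theorem \ref{th:C}}

The first assertion follows from Proposition \ref{p:vNS} and Lemma \ref{l:count}. If the second fails for some $a<1/2$, then it fails for a rational $a\in(0,1/2)$, and Lemma \ref{l:fubini} provides functions satisfying (\ref{eq:fubini}). In case (1) they are measurable, contradicting Fubini's theorem. In case (2) they contradict Lemma \ref{l:random}. \qed

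\section{Conclusion and Open Problems}

The VC dimension modulo countable sets cannot be replaced in Pestov's criterion by the ordinary VC dimension of a core. Under MA, that replacement is valid precisely when CH holds. Null cores do exist under MA, but not provably in ZFC. Even for the class $\mathscr L_1$, a core or null core of finite VC dimension can never be image admissible Souslin.

The bounds (\ref{eq:upper}) and (\ref{eq:lower}) determine the worst core dimension up to an absolute factor for $n\ge d^2$, both for semialgebraic concepts and for Borel concepts in the Cohen model. Is its order $d\log(2+n/d)$ for all $n$ and $d$?

Whenever we prove the core conjecture, we construct a single lifting of finite order that serves all classes at once. Does the core conjecture imply that the Borel sets have such a lifting?

Finally, our model without null cores has $\cc>\aleph_\omega$. Can a learnable class fail to have a null core of finite VC dimension when $\cc=\aleph_2$?

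\begin{thebibliography}{99}

\bibitem{CFR} M. J. de Arruda Campos, G. Fernandes, V. de Oliveira Rodrigues, A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC, arXiv:2608.30246 (2026).

\bibitem{BG} M. Balcerzak, S. G{\l}\k{a}b, A lower density operator for the Borel algebra, Results Math. 75 (2020).

\bibitem{B} J. E. Baumgartner, Almost-disjoint sets, the dense set problem and the partition calculus, Ann. Math. Logic 9 (1976), 401--439.

\bibitem{BHMSY} S. Ben-David, P. Hrube\v s, S. Moran, A. Shpilka, A. Yehudayoff, Learnability can be undecidable, Nature Machine Intelligence 1 (2019), 44--48.

\bibitem{BMM} S. Ben-David, F. Mansouri, A. Mehrotra, Deterministic proper positive-only learning is independent of ZFC, arXiv:2611.29737 (2026).

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, J. ACM 36 (1989), 929--965.

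\bibitem{CFZ} T. Carlson, R. Frankiewicz, P. Zbierski, Borel liftings of the measure algebra and the failure of the continuum hypothesis, Proc. Amer. Math. Soc. 120 (1994), 1247--1250.

\bibitem{D1} R. O. Davies, The power of the continuum and some propositions of plane geometry, Fund. Math. 52 (1963), 277--281.

\bibitem{D2} R. O. Davies, Covering the plane with denumerably many curves, J. London Math. Soc. 38 (1963), 433--438.

\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{Du} R. M. Dudley, Uniform Central Limit Theorems, Cambridge University Press, 1999.

\bibitem{F} H. Friedman, A consistent Fubini--Tonelli theorem for nonmeasurable functions, Illinois J. Math. 24 (1980), 390--395.

\bibitem{J} T. Jech, Set Theory, 3rd ed., Springer, 2003.

\bibitem{Ke} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

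\bibitem{K} C. Kuratowski, Sur une caract\'erisation des alephs, Fund. Math. 38 (1951), 14--17.

\bibitem{P} V. Pestov, PAC learnability under non-atomic measures: a problem by Vidyasagar, Theoret. Comput. Sci. 473 (2013), 29--45; arXiv:1105.5669.

\bibitem{She} S. Shelah, Primitive recursive bounds for van der Waerden numbers, J. Amer. Math. Soc. 1 (1988), 683--697.

\bibitem{Sh} J. Shipman, Cardinal conditions for strong Fubini theorems, Trans. Amer. Math. Soc. 321 (1990), 465--481.

\bibitem{S} W. Sierpi\'nski, Sur quelques propositions concernant la puissance du continu, Fund. Math. 38 (1951), 1--13.

\bibitem{V} M. Vidyasagar, Learning and Generalization, with Applications to Neural Networks, 2nd ed., Springer, 2003.

\bibitem{vNS} J. von Neumann, M. H. Stone, The determination of representative elements in the residual classes of a Boolean algebra, Fund. Math. 25 (1935), 353--378.

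\bibitem{W} M. L. Wage, Almost disjoint sets and Martin's axiom, J. Symbolic Logic 44 (1979), 313--318.

\end{thebibliography}
\end{document}
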